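# A short proof of robust block-sparse ℓ₂/ℓ_q-analysis recovery with coherent tight frames

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short and self-contained proof of the recovery theorem of Luo, Yang, Ha, Ai and Tian for the $\ell_2/\ell_q$ $(0<q\le1)$-analysis method. For a normalized tight frame and integers with $0\le 8(k_1-k)\le k_2$, the theorem bounds the reconstruction error by the noise level and the best $k$-block approximation error, provided that $\delta_{k_1}+t\theta_{k_1,k_2}<1$ for an explicit number $t$. We keep this condition and both error constants. The tail of the error is never decomposed into sparse pieces. Instead, we apply restricted orthogonality to a single auxiliary vector and finish with a weighted Cauchy–Schwarz inequality.

**Keywords:** Block-sparse compressed sensing, Restricted isometry property, Restricted orthogonality property, Tight frames, $\ell_2/\ell_q$-analysis method

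## 1 Introduction

Compressed sensing (CS) [1, 2] asks when a signal $f\in\mathbb R^{\tilde n}$ can be reconstructed from a few measurements
$$y=\Phi f+e,\qquad \Phi\in\mathbb R^{\tilde m\times\tilde n},\qquad \|e\|_2\le\epsilon .$$
Many signals are compressible only in a redundant tight frame $\Psi\in\mathbb R^{\tilde n\times n}$. For these, Candès et al. [3] introduced a restricted isometry property adapted to $\Psi$ and used it to study the minimization of $\|\Psi^Tf\|_1$. Wang et al. [4] considered block-sparse coefficients, and Li and Lin [5] considered non-convex $\ell_q$ penalties.

Luo et al. [6] combined the two directions. Let $n=md$, divide $x\in\mathbb R^n$ into blocks $x[1],\dots,x[m]$ of length $d$, and put $\|x\|_{2,q}=(\sum_i\|x[i]\|_2^q)^{1/q}$. Their $\ell_2/\ell_q$-analysis method, with $0<q\le1$, is
$$\min_{g\in\mathbb R^{\tilde n}}\|\Psi^Tg\|_{2,q}\quad\text{subject to}\quad\|y-\Phi g\|_2\le\epsilon. \tag{1}$$
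They showed that (1) is robust under a condition on the block restricted isometry constant ($\Psi$-RIC) and the block restricted orthogonality constant ($\Psi$-ROC). This extends a condition of Cai, Wang and Xu [7]; see also Lin, Li and Shen [8] for tight frames.

The main difficulty in such results is the interaction between the sparse head of the error and its tail. The ROC concerns two sparse vectors, but the tail is not sparse. Two ways around this are in common use.

The first, followed in [6, 7], cuts the sorted tail into groups, applies a reverse norm inequality to each, and sums. For $q<1$, the proof in [6] imports this inequality from Hsia and Sheu [9, Lemma 3], who establish it by a coordinatewise convexity argument. The proof in [6] also needs a minimization over $q$, whose outcome is stated and plotted there but not derived.

The second way writes the tail as a convex combination of sparse vectors. It is due to Cai and Zhang [10, 11] and Xu and Xu [12], and Baker [13] applied it to tight frames. It gives the shortest earlier argument we know for a condition of this kind, namely the proof of $\delta_k+\theta_{k,k}<1$ for $\ell_1$ minimization in [12]. However, the decomposition must first be constructed by induction.

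In this paper, we use neither decomposition. We write the interaction as an inner product $\langle v,w\rangle$, where $v$ is the tail, and observe that the ROC bounds every small group of blocks of $w$. A threshold on those blocks and the Cauchy–Schwarz inequality then give the required estimate in a few lines (Lemma 1). The minimization over $q$ is replaced by the evaluation of one function at $1/4$. No result from the CS literature is used in the proof.

The theorem is that of [6]. So is the outer structure of the proof, which goes back to [7, 8]: compare the objective values, estimate the head, and then estimate the tail. The threshold inequality in Lemma 1 is the familiar fractional knapsack bound. Passing from $v$ to $w$ reflects the duality between the $k$-support norm and the $\ell_2$ norm of the $k$ largest entries [14]. Our contribution is the short route to the theorem that these ideas provide.

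Section 2 contains the definitions, the theorem and some remarks. Section 3 concludes, and the Appendix gives the complete proof.

## 2 Robust recovery for the ℓ₂/ℓ_q-analysis problem

In this section, we recall three definitions and state the result. As in the proof in [6], the tight frame is normalized so that $\Psi\Psi^T=I$. Hence $\|\Psi^Tg\|_2=\|g\|_2$ and $\|\Psi x\|_2\le\|x\|_2$. A vector is *block $k$-sparse* if at most $k$ of its blocks are non-zero. For a set $S$ of block indices, $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

**Definition 1** The block $\Psi$-RIC $\delta_k$ is the least non-negative number such that, for all block $k$-sparse $x$,
$$\big|\,\|\Phi\Psi x\|_2^2-\|\Psi x\|_2^2\,\big|\le\delta_k\|\Psi x\|_2^2 .$$

**Definition 2** The block $\Psi$-ROC $\theta_{k_1,k_2}$ is the least non-negative number such that, for all block $k_1$-sparse $x_1$ and block $k_2$-sparse $x_2$,
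$$|\langle\Phi\Psi x_1,\Phi\Psi x_2\rangle-\langle\Psi x_1,\Psi x_2\rangle|\le\theta_{k_1,k_2}\|x_1\|_2\|x_2\|_2 .$$

**Definition 3** For $1\le k\le m$, the best $k$-block approximation $x_{[k]}$ keeps $k$ blocks of $x$ with the largest $\ell_2$ norms and sets the others to zero.

We use the abbreviations
$$p=\frac1q,\qquad P_q=\Big(\frac q2\Big)^{q/(2-q)}-\Big(\frac q2\Big)^{2/(2-q)},\qquad K=(2k_1)^{p-1}+1 .$$

**Theorem 1** ([6, Theorem 1]) *Let $0<q\le1$, $\Psi\Psi^T=I$ and $\|y-\Phi f\|_2\le\epsilon$. Let $k_1,k_2$ be positive integers with $0\le8(k_1-k)\le k_2$, and put*
$$t=2^{p-1}\Big(\frac{k_1}{k_2}\Big)^{p-1/2}+\sqrt{\frac{k_2}{k_1}}\left[P_q-(1+2^{p-1})\Big(\frac{k_1-k}{k_2}\Big)^{p}\right].$$
*If*
$$\delta_{k_1}+t\,\theta_{k_1,k_2}<1, \tag{2}$$
*then every solution $f^\sharp$ of (1) satisfies*
$$\|f-f^\sharp\|_2\le C_1\epsilon+C_2\big\|\Psi^Tf-(\Psi^Tf)_{[k]}\big\|_{2,q}, \tag{3}$$
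*where*
$$C_1=\frac{2\sqrt{(1+\delta_{k_1})K}}{1-\delta_{k_1}-t\theta_{k_1,k_2}},\qquad 
C_2=\frac{2^{2p-1}k_2^{1/2-p}\,\theta_{k_1,k_2}\sqrt K}{1-\delta_{k_1}-t\theta_{k_1,k_2}}+\frac1{\sqrt{k_1K}} .$$

**Remark 1** The last term of $C_2$ has numerator $1$ in the statement in [6], whereas the computation there ends with the numerator $2^{2p-2}\ge1$. We prove the smaller constant, so both versions are covered.

**Remark 2** The last norm in (3) is the approximation error, as in Remark 2 and the proof in [6]. It cannot be read as the norm of $(\Psi^Tf)_{[k]}$ itself. Indeed, take $d=1$, $\Psi=I$, $\epsilon=0$, $f=n^{-1/2}(1,\dots,1)^T$ and $\Phi^T\Phi=I-ff^T$. Then $f^\sharp=0$ and the error is $1$, while $\delta_{k_1}$, $\theta_{k_1,k_2}$ and $\|f_{[k]}\|_{2,q}$ all tend to zero as $n\to\infty$.

**Remark 3** Under the same assumptions, our proof gives (3) with $K$ replaced throughout by $K_0=2+(p-1)/(2k_1)\le K$. Thus the factor $\sqrt K$ in $C_1$, which grows with $k_1$ when $q<1$, is unnecessarily large.

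## 3 Conclusion and discussion

We have reproved the recovery theorem of [6] on its whole parameter range and with its constants. The group partition, the reverse norm inequality of [9] and the minimization over $q$ are all removed, and no convex decomposition takes their place. We do not claim that (2) is sharp. It would be interesting to know whether a similar argument gives the sharp higher-order RIC bounds of [11].

## Appendix

Differentiation shows that $\sqrt\xi-\xi^p$ is largest on $[0,\infty)$ when $\xi^{p-1/2}=q/2$, and that its value there is $P_q$. Evaluating it also at $\xi=1/4$, we obtain
$$P_q=\max_{\xi\ge0}\big(\sqrt\xi-\xi^p\big)\ge\tfrac12-4^{-p}\ge\tfrac14. \tag{4}$$

**Lemma 1** *Let $l$ be a positive integer and $v,w\in\mathbb R^n$. Suppose that $\|v[i]\|_2\le a$ for all $i$, and that $\|w_S\|_2\le\beta$ whenever $|S|\le l$. Then*
$$|\langle v,w\rangle|\le\beta\sqrt l\,\big(l^{-p}\|v\|_{2,q}+P_q\,a\big).$$

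*Proof.* The case $a=0$ is trivial, so we may scale to $a=1$. Put $a_i=\|v[i]\|_2\le1$, $b_i=\|w[i]\|_2$ and $\xi=l^{-1}\sum_ia_i$. Let $\tau$ be the $l$-th largest of the numbers $b_i^2$, with $\tau=0$ if $l>m$. The assumption on $w$ gives
$$0\le\sum_i(b_i^2-\tau)_+\le\beta^2-l\tau .$$
Since $a_ib_i^2\le\tau a_i+(b_i^2-\tau)_+$, it follows that
$$\sum_ia_ib_i^2\le l\tau\,\xi+(\beta^2-l\tau)\le\beta^2\max\{\xi,1\}.$$
By the Cauchy–Schwarz inequality,
$$|\langle v,w\rangle|\le\sum_ia_ib_i\le\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_ia_ib_i^2\Big)^{1/2}\le\beta\sqrt l\,\max\{\xi,\sqrt\xi\}. \tag{5}$$
The last maximum is at most $\xi^p+P_q$, by (4) if $\xi\le1$ and trivially if $\xi\ge1$. Finally, $a_i\le a_i^q$ gives $\xi^p\le l^{-p}\|v\|_{2,q}$. ∎

**Proof of Theorem 1.** Write $\delta=\delta_{k_1}$, $\theta=\theta_{k_1,k_2}$ and
$$h=f^\sharp-f,\qquad x=\Psi^Tf,\qquad x^\sharp=\Psi^Tf^\sharp,\qquad c=x^\sharp-x=\Psi^Th .$$
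Relabel the blocks so that $c_i=\|c[i]\|_2$ is non-increasing, and set $c_i=0$ for $i>m$. Split $c=u+v$, where the head $u$ consists of the first $k_1$ blocks. Put
$$H=\|u\|_2,\qquad\alpha=H/\sqrt{k_1},\qquad a=c_{k_1+1}.$$
We may assume $H>0$, since otherwise $h=0$. The ordering gives $a\le\alpha$, and Hölder's inequality gives $\sum_{i\le k_1}c_i^q\le k_1\alpha^q$. Let $\Omega$ index the $k$ blocks kept in $x_{[k]}$, so that $\sigma=\|x_{\Omega^c}\|_{2,q}$ is the approximation error in (3).

*Step 1: minimality.* Since $f$ is feasible, $\|x^\sharp\|_{2,q}\le\|x\|_{2,q}$. The triangle inequality for $\|\cdot\|_{2,q}^q$ therefore yields
$$\|x^\sharp_{\Omega^c}\|_{2,q}^q\le\sigma^q+\|c_\Omega\|_{2,q}^q\le\sigma^q+\sum_{i\le k}c_i^q. \tag{6}$$
Consequently,
$$\sum_{i>k}c_i^q\le\|c_{\Omega^c}\|_{2,q}^q\le2\sigma^q+\sum_{i\le k}c_i^q .$$
Add $\sum_{k<i\le k_1}c_i^q$ to both ends. As $c_i\ge a$ in this range, we get
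$$\|v\|_{2,q}^q+2(k_1-k)a^q\le k_1\alpha^q+2\sigma^q. \tag{7}$$

Put $r=k_1/k_2$ and $s=(k_1-k)/k_2$. Divide (7) by $k_2$ and raise it to the power $p$, using $A^p+B^p\le(A+B)^p\le2^{p-1}(A^p+B^p)$ for $A,B\ge0$. This gives
$$k_2^{-p}\|v\|_{2,q}+P_qa\le2^{p-1}r^p\alpha+\big(P_q-(2s)^p\big)a+2^{2p-1}k_2^{-p}\sigma .$$
Because $s\le1/8$, we have $(2s)^p\le1/4\le P_q$, so $a$ may be replaced by $\alpha$ on the right. Because $2^p\ge1+2^{p-1}$, the resulting coefficient of $\alpha$ is at most
$$2^{p-1}r^p+P_q-(1+2^{p-1})s^p=t\sqrt r .$$
Hence
$$\sqrt{k_2}\,\big(k_2^{-p}\|v\|_{2,q}+P_qa\big)\le tH+2^{2p-1}k_2^{1/2-p}\sigma. \tag{8}$$

*Step 2: the head.* Let $w=\Psi^T(\Phi^T\Phi-I)\Psi u$. If $|S|\le k_2$, then Definition 2, applied to $u$ and $w_S$, gives
$$\|w_S\|_2^2=\langle w,w_S\rangle\le\theta H\|w_S\|_2 .$$
Thus Lemma 1 applies with $l=k_2$ and $\beta=\theta H$, and (8) yields
$$|\langle v,w\rangle|\le\theta H\big(tH+2^{2p-1}k_2^{1/2-p}\sigma\big).$$
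Since $\Psi c=h$ and $\langle\Psi u,h\rangle=\langle u,c\rangle=H^2$, we have the identity
$$H^2=\langle\Phi\Psi u,\Phi h\rangle-\langle u,w\rangle-\langle v,w\rangle .$$
Feasibility of $f$ and $f^\sharp$ gives $\|\Phi h\|_2\le2\epsilon$. Definition 1 and $\|\Psi u\|_2\le H$ give $\|\Phi\Psi u\|_2\le\sqrt{1+\delta}\,H$ and $|\langle u,w\rangle|\le\delta H^2$. Inserting these bounds and dividing by $H$, we obtain
$$(1-\delta-t\theta)H\le2\sqrt{1+\delta}\,\epsilon+2^{2p-1}k_2^{1/2-p}\theta\sigma. \tag{9}$$

*Step 3: the tail.* For every $i\le m$,
$$\min\{c_i,\alpha\}\le\min\{\|x^\sharp[i]\|_2,\alpha\}+\|x[i]\|_2\le\alpha^{1-q}\|x^\sharp[i]\|_2^q+\|x[i]\|_2 .$$
Using the ordering, then (6) and $\|x_{\Omega^c}\|_{2,1}\le\sigma$, we find
$$\|v\|_2^2\le\alpha\sum_{i>k}\min\{c_i,\alpha\}\le\alpha\sum_{i\in\Omega^c}\min\{c_i,\alpha\}\le H^2+\alpha^{2-q}\sigma^q+\alpha\sigma. \tag{10}$$
For $z>0$, the inequality $z^{p-1}\ge1+(p-1)\ln z$ gives $z-z^p\le-(p-1)z\ln z\le(p-1)/2$, and the final bound also holds at $z=0$. With $z=(\sigma/\alpha)^q$, it reads $\alpha^{2-q}\sigma^q\le\alpha\sigma+(p-1)\alpha^2/2$. Therefore
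$$\|h\|_2^2=H^2+\|v\|_2^2\le K_0H^2+\frac{2H\sigma}{\sqrt{k_1}},\qquad K_0=2+\frac{p-1}{2k_1}.$$
Since $K_0\le2+(p-1)\ln2\le1+2^{p-1}\le K$, completing the square gives
$$\|h\|_2\le\sqrt K\,H+\frac{\sigma}{\sqrt{k_1K}},$$
and the same holds with $K_0$ in place of $K$. Together with (2) and (9), this proves (3) and Remark 3. ∎

**Remark 4** Estimate (5) also does the work of the convex decomposition in [10, 12]. Suppose that $k_1=k_2=k$ and $\sigma=0$. By (7), $\|v\|_{2,1}\le\alpha^{1-q}\|v\|_{2,q}^q\le k\alpha$. Applying (5) to $v/\alpha$ gives $|\langle v,w\rangle|\le\theta H^2$, so Step 2 holds with $1$ in place of $t$. By (10), for every $0<q\le1$ and every $f$ with $\Psi^Tf$ block $k$-sparse, the condition $\delta_k+\theta_{k,k}<1$ implies
$$\|f-f^\sharp\|_2\le\frac{2\sqrt{2(1+\delta_k)}}{1-\delta_k-\theta_{k,k}}\,\epsilon .$$

## References

1. D. L. Donoho, Compressed sensing. *IEEE Trans. Inf. Theory* **52**(4), 1289–1306 (2006)
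2. E. J. Candès, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inf. Theory* **52**(2), 489–509 (2006)
3. E. J. Candès, Y. C. Eldar, D. Needell, P. Randall, Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* **31**(1), 59–73 (2011)
4. Y. Wang, J. J. Wang, Z. B. Xu, A note on block-sparse signal recovery with coherent tight frames. *Discret. Dyn. Nat. Soc.* **2013**, 1–8 (2013)
5. S. Li, J. H. Lin, Compressed sensing with coherent tight frames via $\ell_q$-minimization for $0<q\le1$. *Inverse Probl. Imaging* **8**, 761–777 (2014)
6. X. Luo, W. Yang, J. Ha, X. Ai, X. Tian, Non-convex block-sparse compressed sensing with coherent tight frames. *EURASIP J. Adv. Signal Process.* **2020**, 2 (2020)
7. T. T. Cai, L. Wang, G. Xu, New bounds for restricted isometry constants. *IEEE Trans. Inf. Theory* **56**(9), 4388–4394 (2010)
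8. J. H. Lin, S. Li, Y. Shen, New bounds for restricted isometry constants with coherent tight frames. *IEEE Trans. Signal Process.* **61**(3), 611–621 (2013)
9. Y. Hsia, R. L. Sheu, On RIC bounds of compressed sensing matrices for approximating sparse solutions using $\ell_q$ quasi norms. arXiv:1312.3379
10. T. T. Cai, A. Zhang, Compressed sensing and affine rank minimization under restricted isometry. *IEEE Trans. Signal Process.* **61**(13), 3279–3290 (2013)
11. T. T. Cai, A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory* **60**(1), 122–132 (2014)
12. G. Xu, Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. arXiv:1305.6021
13. C. A. Baker, A note on sparsification by frames. arXiv:1308.5249
14. A. Argyriou, R. Foygel, N. Srebro, Sparse prediction with the $k$-support norm. *Adv. Neural Inf. Process. Syst.* **25** (2012)
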